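# Sensitivity of Linear Set-Membership Filters to Initial Conditions: A Dichotomy and the Limits of Approximate Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimation gap of a Set-Membership Filter (SMF) is the Hausdorff distance between its estimate and the exact set of possible states. For an observable linear plant, a fixed number of stored measurements keeps this gap bounded. This paper asks whether it can be kept small. We consider controllable and observable time-invariant plants that have a nonsingular state matrix and componentwise noise bounds, and that do not split into independent plants. All results are worst case over the measurements. First, the sensitivity of the exact SMF to its initial condition is shown to equal the supremum of the sensitivities of a family of Kalman filters. Second, we prove a dichotomy: either this sensitivity is bounded in time, or every strict convex enlargement of a compact convex initial set is amplified, in logarithmic time, to a gap of a fixed size $\varepsilon_0$. The second case includes the double integrator and an open dense set of the plants with a non-real pole. In that case, every filter with gap below $\varepsilon_0$ must distinguish any two nearby exact estimates. Under a further nondegeneracy condition, such a filter needs $\Theta(T)$ continuously encoded real numbers at time $T$ or, for rational data, $\Theta(T^2)$ bits over a horizon $T$. Finally, for all but countably many scalings of the state matrix, sliding windows approach the smallest gap achievable by any digital filter.

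## 1 Introduction

An SMF computes the set of states that are consistent with the measurements and with given noise bounds [2,3]. The exact set can become very complicated [4], so practical filters repeatedly enclose it in a simpler one [3,5,6]. Each such reduction restarts the filter from a slightly wrong set. The accumulation of these errors is called the wrapping effect [7], and reductions that limit it are still being designed [8]. The accuracy of an SMF is therefore a question about its stability with respect to the initial condition.

For Kalman filters, the answer is classical: under controllability and observability, initial errors decay exponentially [9]. For SMFs, the question was formulated by Cong, Wang and Zhou [1]. Using their Observation-Information Tower, they showed that the estimation gap can be kept bounded for detectable plants. They also proposed a filter that replaces geometric reduction by a sliding window.

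A bounded gap can still be as large as the estimate itself. Two issues remain:

- **Small errors.** It is not known when a small error in the initial set leads to a small gap. In the random simulations of [1], the gap of the exact recursion tends to zero. The guarantees of an SMF, however, are meant to hold for every admissible noise.
- **Small gaps.** It is not known whether a longer window, a finer reduction, or any other algorithm of fixed size can make the gap arbitrarily small.

This work studies both issues for the plants of Assumption 1 below. The main tool is the *rigid error trajectory*. Along such a trajectory, suitable measurements leave the exact estimate as small as possible while a wrongly initialized estimate moves away from it. More specifically:

- We give an exact formula for the worst-case sensitivity of the SMF and identify it with a supremum over Kalman filters (Theorem 1).
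- We prove that an unbounded sensitivity forces *every* convex overestimate to be amplified to one fixed size (Theorem 2). Proposition 1 gives explicit classes of such plants, which include arbitrarily well damped ones.
- For these plants, a filter with a small gap cannot merge nearby exact estimates (Theorem 3). Under Assumption 2, storing the whole measurement record is then optimal up to a constant factor (Theorem 4).
- Outside a countable set of scalings of the state matrix, the window filter of [1] is asymptotically optimal among all digital filters (Theorem 5).

Several ingredients are classical. The decomposition used for Theorem 1 goes back to Rockafellar [10], and its least-squares form is in [11]. That theorem is a dynamic instance of the known relation between Hoffman constants and weighted least squares [12]. The alignment of noises with dual variables appears in the exact algorithm of [4]. Lemma 2 adapts a standard irreducibility argument for joint spectral radii [13], and Theorem 3 uses the usual indistinguishability argument for automata. To our knowledge, Theorems 2–5 are new.

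Section 2 states the model and three problems. Section 3 introduces rigid error trajectories, and Sections 4–6 treat the three problems. Section 7 gives an example. The proofs are in the appendices.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $d(\mathcal S)$ is the diameter of $\mathcal S$. We write $\mathrm{ex}(\mathcal S',\mathcal S)=\sup_{x\in\mathcal S'}\mathrm{dist}(x,\mathcal S)$. The Hausdorff distance $d_{\rm H}$ is the larger of $\mathrm{ex}(\mathcal S',\mathcal S)$ and $\mathrm{ex}(\mathcal S,\mathcal S')$. The columns of $B$ are $B_\alpha$ and the rows of $C$ are $C_i$. The $i$th unit vector is $\mathbf 1_i$. The function $\mathrm{sgn}$ acts componentwise, with $\mathrm{sgn}\,0=0$.

## 2 System Model and Problem Description

### 2.1 The Exact SMF

Consider the plant
$$x_k=Ax_{k-1}+Bw_k,\qquad y_k=Cx_k+v_k,\qquad k\ge1, \tag{1}$$
with $x_k\in\mathbb R^n$, $w_k\in[-1,1]^p$ and $v_k\in[-1,1]^m$. Other componentwise bounds reduce to these by centering and scaling.

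**Assumption 1.** $A$ is nonsingular, $(A,B)$ is controllable and $(A,C)$ is observable. The bipartite graph that joins output $i$ to input $\alpha$ whenever $C_i(\zeta I-A)^{-1}B_\alpha\not\equiv0$ is connected.

The last condition says that the plant does not split into independent plants. Assumption 1 is in force throughout. It is preserved by small perturbations of $(A,B,C)$.

Write $\omega=(w_1,v_1,\dots,w_k,v_k)$ for a noise sequence in the unit cube. An *explanation from $\mathcal S$* of a record $y_{1:k}$ is a pair $(x_0,\omega)$, with $x_0\in\mathcal S$, that generates this record. The exact SMF started at $\mathcal S$ returns the set $F_k(\mathcal S)$ of final states of all such explanations. The record is suppressed in this notation. This is the filtering map of [1], with the update at time $0$ absorbed into $\mathcal S$.

### 2.2 Problem Description

**Definition 1 (Sensitivity).** Let
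$$\kappa_k=\sup\frac{d_{\rm H}(F_k(\mathcal S),F_k(\mathcal S'))}{d(\mathcal S\cup\mathcal S')}.$$
The supremum is over bounded sets $\mathcal S\ne\mathcal S'$ and over records for which both estimates are nonempty. The plant is *expansive* if $\sup_k\kappa_k=\infty$.

**Problem 1.** How does the exact SMF respond to a small error in its initial condition?

To cover all algorithms, we use a model with no restriction on computation.

**Definition 2 (Filter and Memory).** Fix a nonempty initial polytope $\mathcal S_0$ and let $\mathcal X_k=F_k(\mathcal S_0)$. A record is *admissible* if $\mathcal X_k\neq\emptyset$. A *filter* consists of a fixed $s_0$ and maps
$$s_k=f_k(s_{k-1},y_k),\qquad \mathcal Z_k=o_k(s_k),$$
such that $\mathcal Z_k\supseteq\mathcal X_k$ on all admissible records. Its *worst-case gap* is the supremum of $d_{\rm H}(\mathcal Z_k,\mathcal X_k)$ over $k$ and admissible records. The filter

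- has *dimension $D_k$* if $s_k\in\mathbb R^{D_k}$ is a continuous or semialgebraic function of the record;
- uses *$M$ bits over horizon $T$* if $s_k$ takes at most $2^M$ values for each $k\le T$;
- is *digital* if each $s_k$ is a Borel function of the record with countably many values.

**Problem 2.** How much memory is needed for a small worst-case gap?

**Problem 3.** What is the smallest worst-case gap of a digital filter, and which filters approach it?

## 3 Rigid Error Trajectories

The difference of two explanations of one record satisfies
$$e_j=Ae_{j-1}+Ba_j,\qquad b_j=-Ce_j,\qquad 1\le j\le k, \tag{2}$$
where $a_j$ and $b_j$ are the differences of the noises. We call a solution of (2) an *error trajectory* from $e_0$, and $z=(a_1,b_1,\dots,a_k,b_k)$ its *residual*. By Assumption 1, if the residual vanishes during $n$ consecutive steps, then so does the state. In particular, for $k\ge n$ the residual determines the trajectory.

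Let $\mathcal L_k$ be the space of residuals of trajectories from $e_0=0$. It has dimension $kp$.

**Definition 3 (Rigidity and Bases).** An error trajectory is *rigid* if no nonzero element of $\mathcal L_k$ has its support inside $\operatorname{supp}z$. A *basis* of length $k$ is a set $J$ of $kp$ coordinates such that the restriction $\mathcal L_k\to\mathbb R^J$ is bijective.

Given a basis $J$, exactly one trajectory from $e_0$ has a residual that vanishes on $J$. It is rigid, and we write its final state as $\Phi_Je_0$. Every rigid trajectory arises in this way, because restriction of $\mathcal L_k$ to its zero set is injective.

Let $\mathcal M_k$ be the finite set of these matrices, with $\mathcal M_0=\{I\}$. The $a$-coordinates form a basis, so $A^k\in\mathcal M_k$. Placing one basis after another gives a basis, so
$$\mathcal M_l\mathcal M_k\subseteq\mathcal M_{k+l}. \tag{3}$$

Let $h_l=C_iA^lB_\alpha$ be the impulse response of one channel, and suppose $h_q\ne0$. In the basis of all $a$-coordinates, we may replace $a_{1,\alpha}$ by $b_{q+1,i}$. This gives
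$$A^{q+1}-h_q^{-1}A^qB_\alpha C_iA^{q+1}\in\mathcal M_{q+1}. \tag{4}$$

Some recent disturbances may not yet have reached the output. A coordinate is *hidden* at time $k$ if its unit vector lies in $\mathcal L_k$. These are the disturbance coordinates $(j,\alpha)$ with $CA^lB_\alpha=0$ for $0\le l\le k-j$. They can be changed without changing the record. Hence every estimate is a union of translates of
$$\mathcal H_k=\sum_{(j,\alpha)\text{ hidden}}[-1,1]\,A^{k-j}B_\alpha .$$
By observability, $\mathcal H_k$ is a fixed set $\mathcal H$ for $k\ge n$. If no column of $CB$ vanishes, then $\mathcal H=\{0\}$.

**Definition 4 (Pinning).** Let $x_0\in\mathcal S$, and let $\omega$ be a noise sequence of length $k$ that vanishes on the hidden coordinates and leads from $x_0$ to $x_k$. The pair $(x_0,\omega)$ *pins* $\mathcal S$ if every explanation $(\tilde x_0,\tilde\omega)$ from $\mathcal S$ of its record ends at
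$$x_k+\sum_{(j,\alpha)\text{ hidden}}A^{k-j}B_\alpha\tilde w_{j,\alpha}.$$
We say that $\omega$ *opposes* $z$ if $\omega=-\mathrm{sgn}\,z$ on $\operatorname{supp}z$.

Suppose that $(x_0,\omega)$ pins $\mathcal S$, and that $\omega$ opposes the residual $z$ of a trajectory from $e_0$ with $\|z\|_\infty\le2$. Then $\omega+z$ is in the unit cube and vanishes on the hidden coordinates. So $F_k(\mathcal S)=x_k+\mathcal H_k$ and $F_k(\{x_0+e_0\})\supseteq x_k+e_k+\mathcal H_k$. Comparing support functions in the direction $e_k$ gives
$$\mathrm{ex}\big(F_k(\{x_0+e_0\}),F_k(\mathcal S)\big)\ge\|e_k\|. \tag{5}$$

**Lemma 1 (Pinning).** There are $c_1,c_2>0$, depending only on the plant, for which the following hold.

(a) Let $\mathcal S$ be nonempty, closed and convex, let $x'\in\mathbb R^n$, and put $\delta=\mathrm{dist}(x',\mathcal S)$. There are a pair $(x_0,\omega)$ of length $2n$ that pins $\mathcal S$ and a trajectory from $x'-x_0$ such that $\omega$ opposes its residual $z$, with
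$$\|z\|\le c_1\delta,\qquad \|e_{2n}\|\ge c_2\delta .$$
For $\mathcal S=\mathbb R^n$, we have $x_0=x'$, and $\omega$ does not depend on $x'$.

(b) Let $(x_0,\omega)$ of length $k\ge0$ pin $\mathcal S$, and let $z'$ be the residual of a rigid trajectory of length $l$. There is a pair $(x_0,\omega^+)$ of length $k+l$ that pins $\mathcal S$ and opposes $z'$ during the last $l$ steps. During the first $k$ steps, $\omega^+$ differs from $\omega$ only on coordinates hidden at time $k$, so the new record extends the old one.

*Proof:* See Appendix A.

Now consider a Kalman filter for (1) with zero initial covariance. Let its noise covariances be positive definite and diagonal, and let them vary freely with time. With gains $K_j$, a change $e_0$ of the initial mean changes the estimate at time $k$ by $\Psi_ke_0$, where
$$\Psi_k=(I-K_kC)A\cdots(I-K_1C)A .$$
By the least-squares form of the Kalman filter [9], $\Psi_ke_0$ is the final state of the trajectory from $e_0$ that minimizes $\sum_i\pi_iz_i^2$. Here the weights $\pi_i$ are the inverse variances.

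**Theorem 1 (Exact Sensitivity).** For every $k\ge1$,
$$\kappa_k=\max_{\Phi\in\mathcal M_k}\|\Phi\|=\sup\|\Psi_k\|,$$
where the supremum is over all the Kalman filters just described.

*Proof:* See Appendix B.

**Remark 1.** A Kalman filter has one tuning, chosen in advance. The SMF behaves as if the measurements could choose the worst tuning. In particular, $\kappa_k$ does not depend on the sizes of the noise bounds, since scaling a column of $B$ or a row of $C$ leaves $\mathcal M_k$ unchanged.

## 4 Stability Analysis of the Exact SMF

Expansiveness only asserts that some pairs of initial sets are separated by large factors. The next theorem shows that it affects every compact convex set and every direction of error, and that the resulting gap does not shrink with the error.

**Theorem 2 (Dichotomy).** Exactly one of the following holds.

(i) There is $\kappa$ such that $d_{\rm H}(F_k(\mathcal S),F_k(\mathcal S'))\le\kappa\,d(\mathcal S\cup\mathcal S')$ for all $k$, all bounded $\mathcal S,\mathcal S'$ and all records for which both estimates are nonempty.

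(ii) $\kappa_k$ grows at least exponentially, and there are $\varepsilon_0,c>0$ and $\delta_0\in(0,1/2]$ with the following properties for every nonempty compact convex $\mathcal S$.

- (a) If $0<\delta=\mathrm{dist}(x',\mathcal S)\le\delta_0$, there is a record of length $k\le c\log(1/\delta)$ for which $F_k(\mathcal S)$ and $F_k(\{x'\})$ are nonempty and
$$\mathrm{ex}\big(F_k(\{x'\}),F_k(\mathcal S)\big)\ge\varepsilon_0 .$$
- (b) Let $\mathcal S'\supsetneq\mathcal S$ be compact and convex, and put $\delta=\min\{\delta_0,d_{\rm H}(\mathcal S,\mathcal S')\}$. There is an infinite record along which $F_k(\mathcal S)$ is never empty and, after time $c\log(1/\delta)$, the inequality $d_{\rm H}(F_k(\mathcal S),F_k(\mathcal S'))\ge\varepsilon_0$ holds at least once in every $c$ steps.

*Proof:* See Appendix C.

**Remark 2 (Wrapping Effect).** Suppose that a filter for an expansive plant replaces the exact estimate by a strictly larger compact convex set just once, and propagates that set exactly afterwards. By (ii)(b), its worst-case gap is at least $\varepsilon_0$, however accurate the single reduction was. No accumulation of errors is needed.

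**Proposition 1 (Expansive Plants).** The plant is expansive in each of the following cases.

1. The powers of $A$ are unbounded.
2. Some nonzero entry of the transfer matrix has a zero of modulus greater than one.
3. Some channel has $|h_s|>2n|h_q|>0$ with $s\ge2q+1$.
4. The plant comes from sufficiently fast zero-order-hold sampling of a fixed continuous-time plant, one of whose impulse responses is not identically zero but vanishes at some $t\ge0$. This covers every channel of relative degree at least two.

Moreover, the expansive plants form an open set. This set is dense among the plants for which $A$ has a non-real eigenvalue.

*Proof:* See Appendix D.

**Remark 3.** Case (i) of Theorem 2 occurs in every order. For rational data, Cramer's rule and Hadamard's inequality, applied to (2) with $z_J=0$, give $\kappa_k\le e^{O(k)}$. Replacing $A$ by $\theta A$ multiplies $\kappa_k$ by $\theta^k$. So for small $\theta>0$, the SMF forgets exponentially fast on all records. Even then, if $A$ has a non-real eigenvalue, an arbitrarily small change of the plant makes it expansive.

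## 5 Memory Required for a Small Estimation Gap

In this section the plant is expansive, and $\varepsilon_0,\delta_0$ are the constants of Theorem 2.

**Theorem 3 (Small Gap Forces Exactness).** Suppose that a filter has worst-case gap below $\varepsilon_0$. If two admissible records of equal length give the same memory state, then their exact estimates either coincide or have no points within distance $\delta_0$ of each other.

*Proof:* See Appendix E.

It remains to count the exact estimates. Some condition is needed here, since for $n=1$ they are intervals.

**Assumption 2 (Nondegeneracy).** No quotient of two distinct eigenvalues of $A$ is a root of unity, $(A,C_1)$ is observable, and one of the following holds:

- (a) $n\ge3$ and every pair $(A,B_\alpha)$ is controllable;
- (b) $n\ge2$ and, for each $\alpha$, the numbers $C_1A^{-l}B_\alpha$, $l\ge1$, do not take both signs.

Almost every plant of order at least three satisfies Assumption 2.

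**Theorem 4 (Memory).** Let the plant be expansive and satisfy Assumption 2. Let $0<\varepsilon<\varepsilon_0$.

1. Every filter of dimension $D_k$ with worst-case gap at most $\varepsilon$ has $D_k=\Omega(k)$.
2. If $A,B,C$ and $\mathcal S_0$ are rational, the least number of bits that keeps the gap at most $\varepsilon$ on all admissible records of length at most $T$ is $\Theta(T^2)$.

*Proof:* See Appendix F.

Both orders are attained by storing the entire record: exactly in the first case, and with $O(T)$ bits per measurement in the second. In particular, no filter with a fixed number of ellipsoids, generators or constraints as its memory can reach gap $\varepsilon$, even in exact real arithmetic, if its updates are continuous or semialgebraic.

## 6 Optimality of the Sliding-Window Filter

This section needs only Assumption 1. The *window filter* of length $\ell\ge n$ returns $\mathcal X_k$ for $k<\ell+n$. Afterwards it returns $F_\ell(\mathbb R^n)$, computed from the last $\ell$ measurements. Apart from its start-up, this is the filter proposed in [1] for observable plants.

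Since $\mathcal X_{k-\ell}$ is a union of translates of $\mathcal H$, the worst-case gap of the window filter is at most
$$g_\ell=\sup\,\mathrm{ex}\big(F_\ell(\mathbb R^n),F_\ell(x+\mathcal H)\big).$$
The supremum is over $x\in\mathbb R^n$ and records with $F_\ell(x+\mathcal H)\ne\emptyset$. Two initial states that explain the same $n$ measurements are a bounded distance apart, so $g_\ell=O(\kappa_\ell)$.

For the plant $(\theta A,B,C)$ with $\theta>0$, put $g(\theta)=\inf_{\ell\ge n}g_\ell$. Let $G(\theta)$ be the infimum of the worst-case gap over all digital filters for that plant.

**Theorem 5 (Window Optimality).** For all $0<\theta'<\theta$,
$$g(\theta')\le G(\theta)\le g(\theta).$$
Window filters with rounded measurements achieve any gap above $g(\theta)$. Consequently $g$ is nondecreasing, and $G(\theta)=g(\theta)$ for all $\theta$ outside a countable set. If the plant is expansive, then $G(1)\ge\varepsilon_0$. If $\kappa_k\to0$, then $G(1)=0$.

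*Proof:* See Appendix G.

**Remark 4.** The competing filters may use unlimited computation and a number of bits that grows arbitrarily fast. Outside the countable exceptional set, none of them has a worst-case gap below $g(\theta)$.

## 7 Example

The observable example of [1] is the double integrator
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}1/2\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.$$
It is expansive by Proposition 1. It satisfies Assumption 2(b), since $CA^{-l}B=1/2-l<0$. Thus Theorems 2–4 apply.

Let the initial state be known exactly, and let $w_j=v_j$ follow the square wave $1,1,-1,-1,1,1,\dots$. Then $|y_j-CAx_{j-1}|=3/2$ determines both noises, so the exact estimate is always a single point.

Now enlarge the initial set by a velocity error $\sigma>0$. The residual $(a_1,b_1,a_2,b_2)=(0,-\sigma,-4\sigma,0)$ gives
$$(0,\sigma)\ \to\ (\sigma,\sigma)\ \to\ (0,-3\sigma).$$
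Repeat this pair of steps $N$ times, with $\sigma=3^{1-N}/2$, and add one step with $a=0$. The square wave opposes the whole residual, whose entries have modulus at most $2$. The final error is $\pm(3/2,3/2)$. For $N=34$, an initial error below $10^{-16}$ produces a gap above $2.1$ at time $69$.

## 8 Conclusion

Under Assumption 1, the exact SMF either has bounded sensitivity or amplifies every convex overestimate to a fixed size. In the second case, and under Assumption 2, the bounded gap obtained in [1] cannot be made arbitrarily small with bounded memory.

The records used in the proofs keep noises at their bounds. The results therefore do not conflict with the convergence seen in random simulations. We have not obtained a finite algebraic test that decides expansiveness. The optimal gap at the exceptional scalings of Theorem 5, and the memory needed for gaps between $\varepsilon_0$ and $g(1)$, also remain open.

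## Appendix A. Proof of Lemma 1

We use two observations. First, if $\omega$ opposes $\mu$ and $\omega+u$ is in the unit cube, then $\mu_iu_i\ge0$ for all $i$. Hence
$$\mu^{\rm T}u\le0\quad\Longrightarrow\quad u=0\text{ on }\operatorname{supp}\mu. \tag{6}$$
Second, for a subspace $\mathcal U$, coordinate $i$ vanishes identically on $\mathcal U^\perp$ exactly when $\mathbf 1_i\in\mathcal U$. Call a vector of $\mathcal U^\perp$ *generic* if all its other coordinates are nonzero. Generic vectors are dense in $\mathcal U^\perp$.

*Part (a).* Minimize $\|z\|$ over $x_0\in\mathcal S$ and trajectories of length $2n$ from $e_0=x'-x_0$. A minimizer exists, because the residual determines the trajectory linearly. Comparison with the point of $\mathcal S$ nearest to $x'$ gives $\|z\|\le c_1\delta$.

Also $e_{2n}=\Psi_{2n}e_0$ for the Kalman filter with unit variances. This matrix is invertible, since $I-K_jC=(I+P_jC^{\rm T}C)^{-1}$, where $P_j$ is the predicted covariance. As $\|e_0\|\ge\delta$, we get $\|e_{2n}\|\ge c_2\delta$.

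Let $u$ be the residual of a trajectory from $x-x_0$ with $x\in\mathcal S$. By convexity, $z-tu$ competes in the minimization for $0\le t\le1$. Therefore
$$z^{\rm T}u\le0. \tag{7}$$
In particular $z\perp\mathcal L_{2n}$, so $z$ vanishes on the hidden coordinates.

Let $\mathcal U$ be the space of residuals of all trajectories of length $2n$. Fix a generic $\mu'\in\mathcal U^\perp$. Put $\mu=z+\eta\mu'$, with $\eta>0$ small enough to preserve the nonzero signs of $z$, and let $\omega=-\mathrm{sgn}\,\mu$. Then $\omega$ opposes $z$ and vanishes on the hidden coordinates.

Let $(x,\omega+u)$ explain the same record from $\mathcal S$. By (7), $\mu^{\rm T}u=z^{\rm T}u\le0$. By (6), $u$ is a combination of unit vectors that belong to $\mathcal U$. Consider the trajectory of one such unit vector.

- If its coordinate belongs to a step $j\le n$, the residual vanishes during the last $n$ steps. The final state is then zero.
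- If $j>n$, the residual vanishes during the first $n$ steps. The initial state is then zero, so the coordinate is hidden.

Thus only hidden coordinates affect the final state, and $(x_0,\omega)$ pins $\mathcal S$. For $\mathcal S=\mathbb R^n$, we have $z=0$, $x_0=x'$ and $\omega=-\mathrm{sgn}\,\mu'$.

*Part (b).* Let $I$ consist of the coordinates hidden at time $k$ and all coordinates of the $l$ new steps. It contains every coordinate hidden at time $k+l$. Let $\mathcal L'\subseteq\mathbb R^I$ be the space of elements of $\mathcal L_{k+l}$ supported in $I$.

Place $z'$ on the new steps. By rigidity, no nonzero element of $\mathcal L'$ is supported in $\operatorname{supp}z'$. Hence the restriction of $\mathcal L'^\perp$ to $\operatorname{supp}z'$ is surjective. We can therefore choose a generic $\mu\in\mathcal L'^\perp$ with the signs of $z'$ on that support.

Set $\omega^+=-\mathrm{sgn}\,\mu$ on $I$ and $\omega^+=\omega$ elsewhere. This sequence vanishes on the coordinates hidden at time $k+l$, and it leaves $y_{1:k}$ unchanged.

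Let $(x,\omega^++u)$ explain the new record from $\mathcal S$. Since $(x_0,\omega)$ pins $\mathcal S$, the state difference at time $k$ is generated by the hidden coordinates of $u$ alone. So the restriction $u_I$ belongs to $\mathcal L'$ and has the same final state as $u$. Now $\mu^{\rm T}u_I=0$, and (6) shows that $u_I$ is supported on coordinates hidden at time $k+l$. $\square$

## Appendix B. Proof of Theorem 1

Put $\kappa'=\max_{\Phi\in\mathcal M_k}\|\Phi\|$. Say that $u$ *conforms* to $z$ if $u_iz_i>0$ whenever $u_i\ne0$.

*Step 1: a bound for trajectories.* Suppose that no nonzero element of $\mathcal L_k$ conforms to the residual $z$ of a trajectory from $e_0$. The residuals from $e_0$ that conform to $z$ form a polyhedron with trivial recession cone, hence a polytope.

Each vertex $\tilde z$ is rigid. Otherwise $\tilde z\pm tu$ would lie in the polytope for some nonzero $u\in\mathcal L_k$ and small $t$. Since $z$ is a convex combination of vertices,
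$$\|e_k\|\le\kappa'\|e_0\|. \tag{8}$$

*Step 2: the SMF.* Take an explanation $(x_0',\omega')$ from $\mathcal S'$, and a point $x_0\in\mathcal S$ from which the record can be explained. Among the explanations $(x_0,\omega)$, choose one that minimizes $\|\omega'-\omega\|_1$.

If a nonzero $u\in\mathcal L_k$ conformed to $\omega'-\omega$, then $\omega+tu$ would be a closer explanation for small $t>0$. So (8) applies to the difference of the two explanations. Exchanging $\mathcal S$ and $\mathcal S'$ gives $\kappa_k\le\kappa'$.

Conversely, take a rigid trajectory with $\|e_k\|=\kappa'\|e_0\|\neq0$, scaled so that $\|z\|_\infty\le2$. A singleton is pinned at time $0$. Lemma 1(b) and (5) give $\kappa_k\ge\kappa'$.

*Step 3: the Kalman filters.* No nonzero $u\in\mathcal L_k$ conforms to a minimizer $z$ of $\sum_i\pi_iz_i^2$, because $z-tu$ would have a lower cost. So $\|\Psi_k\|\le\kappa'$.

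Given a basis $J$, take $\pi_i=1$ on $J$ and $\pi_i=\eta$ elsewhere. The minimal cost is $O(\eta)$, so $z_J\to0$ as $\eta\to0$. For fixed $e_0$, the trajectory is an affine function of $z_J$. Hence $\Psi_k\to\Phi_J$. $\square$

## Appendix C. Proof of Theorem 2

Write $\mathcal M=\bigcup_k\mathcal M_k$.

**Lemma 2 (Doubling).** Every plant has a neighborhood and a constant $\Lambda$ with the following property. If a plant in this neighborhood has $\kappa_k>\Lambda$ for some $k$, then it has a finite set $\mathcal J$ of bases such that
$$\max_{J\in\mathcal J}\|\Phi_Je\|\ge2\|e\|\quad\text{for all }e. \tag{9}$$

*Proof.* Let $E\ne\{0\}$ be a subspace invariant under $\mathcal M$. Then $AE=E$. Consider an edge $(i,\alpha)$ of the graph in Assumption 1, and choose $q$ with $h_q\ne0$.

If $C_iE\ne\{0\}$, then (4) gives $A^qB_\alpha\in E$, and hence $B_\alpha\in E$. Conversely, if $B_\alpha\in E$, then $C_iE\ne\{0\}$. Observability provides one output with $C_iE\neq\{0\}$. Connectedness then puts every $B_\alpha$ in $E$, and controllability gives $E=\mathbb R^n$.

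By (3), the span of $\mathcal Me$ is invariant. So for unit vectors $e$ and $\lambda$, some $\Phi\in\mathcal M$ has $\lambda^{\rm T}\Phi e\ne0$. By compactness, there are a finite set $\mathcal J_0$ of bases and $\Lambda>0$ such that
$$\max_{J\in\mathcal J_0}|\lambda^{\rm T}\Phi_Je|>2/\Lambda\quad\text{for all unit }e,\lambda .$$
This remains true for nearby plants, since these bases remain bases and their matrices vary continuously.

Let $\Phi\in\mathcal M$ have norm above $\Lambda$, and let $\lambda$ be its leading right singular vector. Then $\|\Phi\Phi_Je\|\ge\|\Phi\|\,|\lambda^{\rm T}\Phi_Je|$. The products $\Phi\Phi_J$, $J\in\mathcal J_0$, satisfy (9). $\square$

If $\kappa_k$ is bounded, case (i) holds by definition. Otherwise (9) holds. Concatenating doubling bases, and filling the bounded remainder with powers of $A$, shows that $\kappa_k$ grows at least exponentially.

Choose $K$ such that each $J\in\mathcal J$ produces from $e$ a residual with $\|z\|_\infty\le K\|e\|$. Put
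$$\varepsilon_0=2/K,\qquad\delta_0=\min\{2/c_1,1/2\}.$$

*Part (a).* Start with the pair and the trajectory of Lemma 1(a). The residual has entries of modulus at most $2$, and $\|e_{2n}\|\ge c_2\delta$.

While the current error has norm below $\varepsilon_0$, append a basis from $\mathcal J$ that at least doubles it. Extend the pinning pair by Lemma 1(b). The new residual has entries of modulus at most $K\varepsilon_0=2$. The new noise still opposes the earlier residual, because that residual vanishes on the hidden coordinates.

The process stops after $O(\log(1/\delta))$ steps with $\|e_k\|\ge\varepsilon_0$. Inequality (5) proves (a).

*Part (b).* By convexity, some $x'\in\mathcal S'$ is at distance $\delta$ from $\mathcal S$. Run the same construction without stopping. This defines an infinite record.

At the end $k$ of any appended basis with $\|e_k\|\ge\varepsilon_0$, multiply the whole trajectory by $t=\varepsilon_0/\|e_k\|\le1$. Its residual then has entries of modulus at most $2$, and $x_0+te_0\in\mathcal S'$. By (5), the gap at time $k$ is at least $\varepsilon_0$. The bases in $\mathcal J$ have bounded length, which proves (b). $\square$

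## Appendix D. Proof of Proposition 1

*Case 1* follows from $A^k\in\mathcal M_k$. In Cases 2–4 we may therefore assume that $A$ has spectral radius at most one.

*Case 2.* Let $\zeta$ be the zero, in channel $(i,\alpha)$, and let $q$ be least with $h_q\ne0$. In the basis of all $a$-coordinates, replace $a_{j,\alpha}$ by $b_{j+q,i}$ for $1\le j\le k-q$. The result is a basis $J$, because the corresponding linear system is triangular with diagonal $-h_q$.

Put $e_0=(\zeta I-A)^{-1}B_\alpha$. The input $a_{j,\alpha}=\zeta^{j-1}$ gives $e_j=\zeta^je_0$ and $C_ie_j=0$. Switching it off after step $k-q$ does not affect $C_ie_j$ for $j\le k$. Hence $\Phi_Je_0=\zeta^{k-q}A^qe_0$, which is unbounded in $k$.

*Case 3.* Multiply the matrix (4) by $A^{s-2q-1}$. The product lies in $\mathcal M$ and has trace $\operatorname{tr}A^{s-q}-h_s/h_q$. This exceeds $n$ in modulus, so the powers of the product are unbounded.

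*Case 4.* Let $\chi$ be the continuous impulse response, with $\chi(t_0)=0$. For the sampling period $\Delta$, we have $h_l=\int_{l\Delta}^{(l+1)\Delta}\chi$. Choose $t_1>2t_0$ with $\chi(t_1)\ne0$, and put $s=\lfloor t_1/\Delta\rfloor$. Then $|h_s|$ has exact order $\Delta$.

Since $A$ is nonsingular, the nonzero sequence $h_l$ cannot have $n$ consecutive zeros. So some $q$ within $n$ of $t_0/\Delta$ has $0<|h_q|=O(\Delta^2)$. Case 3 applies for small $\Delta$.

*Openness.* An expansive plant has a basis with $\|\Phi_J\|>\Lambda$. This persists nearby, and Lemma 2 applies.

*Density.* After a small perturbation, we may assume that $(A,B_1,C_1)$ is minimal. We may also assume that the eigenvalues $\zeta_1,\dots,\zeta_n$ are simple, with distinct moduli except for conjugate pairs. Then $h_l=\sum_s\beta_s\zeta_s^l$ with every $\beta_s\ne0$.

Order the eigenvalues by decreasing modulus, and let $\zeta_r,\zeta_{r+1}$ be the first non-real pair. Vary $\varphi=\arg\zeta_r$ in a small interval, keeping $B$ and $C$ fixed in a real Jordan basis. By the Cauchy–Binet formula,
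$$\det[h_{q+j+l}]_{j,l=0}^{r-1}=\sum_{|I|=r}\ \prod_{s\in I}\beta_s\zeta_s^q\prod_{s<t\in I}(\zeta_s-\zeta_t)^2 .$$
The two dominant terms are conjugate. After division by $(\zeta_1\cdots\zeta_{r-1}|\zeta_r|)^q$, the determinant equals
$$2\operatorname{Re}\big(\gamma(\varphi)e^{\mathrm iq\varphi}\big)+o(1)$$
uniformly in $\varphi$ as $q\to\infty$, where $\gamma$ is continuous and nonzero. For large $q$ it changes sign in the interval. Being analytic, it has an isolated zero $\varphi_*$ there.

Put $k=q+2r-1$. In the basis of all $a$-coordinates, replace $a_{j,1}$, $1\le j\le r$, by $b_{t,1}$, $q+r\le t\le k$. For $\varphi\ne\varphi_*$ near $\varphi_*$, this gives a basis, with
$$\Phi_J=A^k-U\,[h_{t-j}]^{-1}V .$$
Here $U$ has columns $A^{k-j}B_1$ and $V$ has rows $C_1A^t$. Both have rank $r$ by minimality. Thus $\|\Phi_J\|\to\infty$ as $\varphi\to\varphi_*$. Lemma 2, applied at $\varphi_*$, shows that these nearby plants are expansive. $\square$

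## Appendix E. Proof of Theorem 3

Suppose that the estimates $\mathcal X\ne\mathcal X'$ have points within distance $\delta_0$. After exchanging them if necessary, some $x'\in\mathcal X'$ satisfies $0<\mathrm{dist}(x',\mathcal X)\le\delta_0$. For disjoint sets, take a nearest point. For intersecting sets, move along a segment from a common point to a point of $\mathcal X'\setminus\mathcal X$.

Append the record of Theorem 2(ii)(a) to both given records. Both remain admissible, and the filter returns the same set $\mathcal Z$ for both. This set contains the image of $x'$ under the filtering map. Its distance from the image of $\mathcal X$ is therefore at least $\varepsilon_0$, a contradiction. $\square$

If the two estimates intersect and $d_{\rm H}(\mathcal X,\mathcal X')\ge\delta$, with $\delta\le\delta_0$, we can take $x'$ at distance exactly $\delta$. The contradiction then occurs within $c\log(1/\delta)$ further steps.

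## Appendix F. Proof of Theorem 4

We use two published results.

- **Schmidt [16].** Consider a nonzero complex linear recurrence sequence of order at most $n$. Suppose that its characteristic roots are nonzero and that no quotient of distinct roots is a root of unity. Then it has at most $\nu$ zeros, where $\nu$ depends only on $n$.
- **Hoffman [14]; see also [15].** If $\{\xi:R\xi\le b\}$ is nonempty, a point that violates each inequality by at most $\eta$ is within maximum-norm distance $c_R\eta$ of it. The constant depends only on $R$. For integer $R$, it is at most the number of columns times the largest absolute subdeterminant.

*Step 1: a reference trajectory.* We construct a time $k_0$, a record, a vector $\lambda$ and a point $\bar x$ that maximizes $\lambda^{\rm T}x$ over $\mathcal X_{k_0}$. They will have the property that $\mathcal X_{k_0}$ contains a ball of some radius $\rho>0$ in $\bar x+E$, where $E=\lambda^\perp$ and $\dim E\ge2$.

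Run $n$ steps without noise from a vertex of $\mathcal S_0$. By controllability, $\mathcal X_n$ is a polytope with interior.

Under Assumption 2(b), take $k_0=n$, $\lambda=0$ and an interior point $\bar x$. Choose constant future disturbances $\bar w_\alpha=\pm1$ with $\bar w_\alpha C_1A^{-l}B_\alpha\ge0$ for all $l\ge1$.

Under Assumption 2(a), take a facet of $\mathcal X_n$ with outer normal $\lambda_0$. By Schmidt's theorem, there is $j_0$ such that $\lambda_0^{\rm T}A^{-j}B_\alpha\ne0$ for all $j>j_0$ and all $\alpha$. Start at a relative interior point of the facet. Run $j_0$ steps with $v_j=0$ and with $w_j$ maximizing $\lambda_0^{\rm T}A^{-j}Bw$.

The resulting state $\bar x$ has the required properties, with $k_0=n+j_0$ and $\lambda^{\rm T}=\lambda_0^{\rm T}A^{-j_0}$. Indeed, small displacements of the starting point within the facet remain consistent with the record. Choose the future disturbances $\bar w_{j,\alpha}=\mathrm{sgn}(\lambda^{\rm T}A^{-j}B_\alpha)\ne0$.

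From now on, time is counted from $k_0$. Let $\bar x_j$ be the trajectory from $\bar x$ driven by $\bar w$.

*Step 2: a family of records.* Fix $N$. For $1\le t\le N$, let $\xi_t$ be the orthogonal projection of $(C_1A^t)^{\rm T}$ onto $E$. Every line in $E$ is orthogonal to some nonzero $e\in E$, and the sequence $C_1A^te$ has at most $\nu$ zeros. So each line through the origin contains at most $\nu$ of the $\xi_t$.

Choose a set $\mathcal T$ of at least $N/\nu-1$ times for which the $\xi_t$ are nonzero and pairwise non-parallel. Choose $\gamma\in(0,1]$ so that the cosines of their mutual angles are at most $1/(1+\gamma)$. Choose $\eta>0$ with $2\eta\le\rho$ and $2\eta\max_{t\le N}\|CA^t\|\le1$.

For each $\tau$ in the box
$$\eta\|\xi_t\|\le\tau_t\le(1+\gamma)\eta\|\xi_t\|,\qquad t\in\mathcal T, \tag{10}$$
generate a record from $\bar x_j$. Use $v_t=(\tau_t-1)\mathbf 1_1$ for $t\in\mathcal T$, and $v_t=0$ otherwise. Let $\mathcal X(\tau)$ be the exact estimate after these $N$ steps. All these sets contain $\bar x_N$.

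*Step 3: the estimate determines $\tau$.* Put $\psi_t=(L\lambda^{\rm T}+C_1A^t)A^{-N}$. The deviation of any explanation from the reference trajectory satisfies
$$\psi_te_N=L\lambda^{\rm T}e_0+L\sum_{j=1}^N\lambda^{\rm T}A^{-j}Ba_j+\sum_{j>t}C_1A^{t-j}Ba_j+C_1e_t .$$
Here $\lambda^{\rm T}e_0\le0$ and $\bar w_{j,\alpha}a_{j,\alpha}\le0$. For $t\in\mathcal T$, the measurement bound gives $C_1e_t\le\tau_t$.

Under Assumption 2(b), the two sums are nonpositive. Under Assumption 2(a), their total is nonpositive once $L$ exceeds all the ratios $|C_1A^{t-j}B_\alpha|/|\lambda^{\rm T}A^{-j}B_\alpha|$. Thus $\psi_te_N\le\tau_t$.

Equality is attained by $a=0$ and $e_0=\tau_t\xi_t/\|\xi_t\|^2$. This deviation is admissible. We have $\|e_0\|\le2\eta$, all output deviations have modulus at most $1$, and $\xi_s^{\rm T}e_0\le\eta\|\xi_s\|\le\tau_s$ for the other $s\in\mathcal T$. Consequently,
$$|\tau_t-\tau'_t|\le\|\psi_t\|\;d_{\rm H}(\mathcal X(\tau),\mathcal X(\tau')). \tag{11}$$

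*Step 4: dimension.* By (11) and Theorem 3, the memory is an injective function of $\tau$ on the box (10). It is continuous on some open sub-box. Invariance of domain gives $D_{k_0+N}\ge N/\nu-1$.

*Step 5: lower bound on bits.* For rational data, $\lambda$ can be chosen rational. The entries of $\xi_t$ and the numbers $\lambda^{\rm T}A^{-j}B_\alpha$ have numerators and denominators of size $e^{O(N)}$. We can therefore take $\gamma,\eta\ge e^{-O(N)}$ and $L\le e^{O(N)}$. Also $\|\xi_t\|\ge e^{-O(N)}$ for $t\in\mathcal T$.

Select $2^N$ equally spaced values in each interval (10). By (11), this gives $2^{N|\mathcal T|}$ intersecting estimates at mutual distances at least $e^{-O(N)}$. By the last paragraph of Appendix E, merging any two of them causes a gap of at least $\varepsilon_0$ within $O(N)$ further steps. Take $N$ to be a sufficiently small fixed fraction of $T$. The filter then needs $N|\mathcal T|=\Omega(T^2)$ bits.

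*Step 6: upper bound on bits.* Store every measurement with rounding error at most $\eta'$. Return the exact estimate for the rounded record with measurement bound $1+\eta'$. This set contains $\mathcal X_k$, and its explanations violate the true constraints by at most $2\eta'$.

Write these constraints in the variables $x_0,\dots,x_k,w_1,\dots,w_k$ and clear denominators. The matrix has $O(T)$ columns and rows of bounded norm. Its subdeterminants are $e^{O(T)}$ by Hadamard's inequality. By Hoffman's bound, some $\eta'=e^{-O(T)}$ gives gap at most $\varepsilon$. Admissible measurements have size $e^{O(T)}$, so each needs $O(T)$ bits. $\square$

## Appendix G. Proof of Theorem 5

It suffices to prove the inequalities for $\theta=1$ and $\theta'=\vartheta<1$.

*Upper bound.* Round the measurements of the window filter as in Step 6 of Appendix F. For fixed $\ell$, only finitely many constraint matrices occur. Hoffman's bound shows that rounding adds $O(\eta')$ to the gap, uniformly in time and in the record. So $G(1)\le g_\ell$ for every $\ell\ge n$.

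*Lower bound, Step 1: merged estimates.* Start from a fixed point of $\mathcal S_0$. During the first $n$ steps, use small disturbances to steer the state to an arbitrary point of a small ball. Then apply the noise of Lemma 1(a) that pins $\mathbb R^n$.

This gives a family of records, affine in a parameter $x$ that ranges over an open set, with $\mathcal X_{3n}=x+\mathcal H$. A digital filter has a constant memory state on a set of parameters of positive measure. By Steinhaus's theorem [17], the difference set of such a set contains a ball about the origin. Hence there is $r>0$ with the following property. For each $\|e\|<r$, some two records with estimates $x+\mathcal H$ and $x+e+\mathcal H$ have the same memory state.

*Step 2: a large gap for the damped plant.* Fix $\eta>0$ and $\ell\ge n$. For the plant $(\vartheta A,B,C)$, take a record and a point of $F_\ell(\mathbb R^n)$ whose distance from the other estimate in the definition of $g_\ell$ exceeds $g(\vartheta)-\eta$. Let $\lambda$ be the vector to this point from its nearest point in that estimate.

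Let $\omega$ be the noise of an explanation of the nearest point. We include in $\omega$ the hidden disturbances that locate its initial state, and regard them as coordinates of steps $j\le0$. The nearest-point property has two consequences:

- Every other explanation from the same initial set has a final deviation $e$ with $\lambda^{\rm T}e\le0$.
- There is an error trajectory from some $e_0$, with residual $z$ and final state $\lambda$, such that $\omega+z$ is in the unit cube. Here $z=0$ at the steps $j\le0$.

Since $\|z\|_\infty\le2$, observability bounds $\|e_0\|$ independently of $\ell$.

*Step 3: transfer to the original plant.* Multiply the state and the residual coordinates of step $j$ by $\vartheta^{\ell-j}$. This maps error trajectories of $(\vartheta A,B,C)$ bijectively to those of $(A,B,C)$. It preserves signs and final states, and it does not enlarge any coordinate.

Drive the original plant from $x+\mathcal H$ with the same $\omega$. Consider another explanation from $x+\mathcal H$. Undoing the scaling of its deviation, and then multiplying by a small positive number, gives an admissible deviation for the damped plant. So its final deviation still satisfies $\lambda^{\rm T}e\le0$.

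The scaled residual $z$ gives an explanation from $x+\vartheta^\ell e_0+\mathcal H$ with final deviation $\lambda$. Therefore, for every $x$ there is a record with
$$\mathrm{ex}\big(F_\ell(x+\vartheta^\ell e_0+\mathcal H),F_\ell(x+\mathcal H)\big)\ge\|\lambda\|>g(\vartheta)-\eta .$$

For large $\ell$, we have $\|\vartheta^\ell e_0\|<r$. Append this record to the two records from Step 1. The filter returns one set containing both estimates, so its worst-case gap exceeds $g(\vartheta)-\eta$. Hence $G(1)\ge g(\vartheta)$.

*Remaining statements.* The two inequalities show that $g$ is nondecreasing, and that $G=g$ wherever $g$ is left-continuous. This excludes at most countably many points. For an expansive plant, Step 1 and Theorem 3 give $G(1)\ge\varepsilon_0$. If $\kappa_k\to0$, then $g_\ell=O(\kappa_\ell)$ gives $G(1)=0$. $\square$
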